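\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Slot Prices and Static Prices in Stationary Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary with finite storage trades \(m\) nonperishing items with
Poisson streams of sellers and buyers. For buyers whose valuations are maxima
of additive functions (XOS), Cohen showed that one static price per item,
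common to both sides, earns half of the long-run gains from trade of a
clairvoyant with unlimited storage. That paper asks whether static prices can
earn a fraction comparable to \(C/(C+1)\) when every item has at least \(C\)
storage slots.

We attain \(C/(C+1)\) for XOS buyers, the best guarantee of any online policy,
by fixing one common price per \emph{slot} instead of one per item. These
prices are computable in polynomial time with demand and XOS oracles, and they
work under every tie-breaking rule that does not use future arrivals. For one
price per item, we answer the question negatively: the worst-case ratio is
exactly \(1/2\) for every \(C\), even under the most favorable such rule.
Static prices do improve when capacity is large compared with \(m\). With
prescribed random tie-breaking, they earn a \((1-\varepsilon)^2\) fraction for
arbitrary valuations once \(C\ge(m\ln(1/\varepsilon)+\ln\Delta)/\varepsilon\),
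where \(\Delta\) is the total seller rate divided by the smallest rate of a
seller type. For small constant \(\varepsilon\), the linear dependence on
\(m\) is necessary.
\end{abstract}

\section{Introduction}

An intermediary keeps a limited stock of several items. It restocks from
sellers who arrive over time, and each arriving buyer takes her favorite
bundle of the items on hand at the posted prices. The goal is to maximize
long-run gains from trade, the buyers' values less the sellers' costs. The
benchmark knows all arrivals in advance and has unlimited storage.

Cohen~\cite{Cohen26} introduced this model and proved that static prices earn
half of the benchmark for XOS buyers. The guarantee does not grow with the
smallest capacity \(C\). An intermediary that dictates allocations can earn
\(C/(C+1)\), and no online policy can guarantee more. Whether static prices
admit a comparable guarantee is left open in~\cite[Section~4]{Cohen26}. We
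show that they do not, and that a price for each storage slot closes the gap
exactly.

\paragraph*{Two kinds of fixed prices.}
A \emph{static price} is one number per item, paid to its sellers and charged
to its buyers. \emph{Slot prices} attach a number to each storage slot. A
seller is offered the price of the first free slot of her item, and a buyer
pays the price of the last occupied slot. In both cases all numbers are fixed
in advance, agents are treated anonymously, and every unit is resold at the
price paid for it. Slot prices are the larger class, since the quote for an
item moves with that item's stock. The classes coincide at unit capacity.

\paragraph*{Why one price may waste capacity.}
Suppose that half of an item's value comes from rare buyers with high values,
and half from frequent buyers with low values. To collect both halves, the
item must be in stock almost always and still sell almost all of its supply.
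For a single item, a large capacity and a finely tuned price achieve this.
With many items, a buyer who misses her first choice may take a much larger
bundle instead. Stockouts then cause further stockouts, and the market can
remain depleted for a very long time. Which effect prevails depends on how
capacity compares with the number of items.

\subsection{Our contributions}

Our first result raises the factor in the main theorem of~\cite{Cohen26} from
\(1/2\) to its optimal value, using slot prices. It needs the same oracles and
is equally insensitive to ties. A rule is \emph{nonanticipatory} if it does
not use future arrivals.

\begin{theorem}[Informal slot-price result]
For XOS buyers and finite capacities of at least \(C\), slot prices earn
\(C/(C+1)\) of the benchmark under every nonanticipatory tie-breaking rule.
They are computable in polynomial time with demand and XOS oracles.
\end{theorem}

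The prices divide the interval between an item's average cost and average
value into equal steps. Each extra unit of stock then raises the lower bound
on buyer utility by exactly as much as it reduces the lower bound on seller
surplus. A geometric variant earns \(1-2\ln(m+1)/(C+1)\) for arbitrary
valuations (Proposition~\ref{prop:general}).

Our second result improves on \(1/2\) within the class of static prices. Let
\(\Delta\) be the total seller arrival rate divided by the smallest rate of a
seller type.

\begin{theorem}[Informal large-capacity result]
Let \(0<\varepsilon<1\) and
\(C\ge(m\ln(1/\varepsilon)+\ln\Delta)/\varepsilon\). For arbitrary valuations,
static prices with prescribed random tie-breaking earn \((1-\varepsilon)^2\)
of the benchmark. For XOS buyers they are computable in polynomial time with
the same oracles.
\end{theorem}

Stockouts are inevitable over an infinite horizon, so the task is to show that
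the market recovers from them. We use a product potential whose drift can be
bounded no matter how buyers substitute.

Our third result, which has the longest proof, settles the open question.

\begin{theorem}[Informal impossibility result]
For every \(C\) and \(\eta>0\), there is an XOS market with capacity \(C\) and
\(\mathrm{poly}(C,1/\eta)\) items in which no static prices earn more than
\(1/2+\eta\) of the benchmark under any nonanticipatory tie-breaking rule.
\end{theorem}

A second construction gives a constant loss when capacities are at most a
small constant times \(m\) (Proposition~\ref{prop:linear}). Both constructions
have \(\Delta=m\).

\subsection{Related work}

\paragraph*{Stationary prophets.}
Kessel et al.~\cite{KSSW22} and Patel and Wajc~\cite{PW24} study recurring
buyers with free, perishable supply. We work in the model of
Cohen~\cite{Cohen26} and reuse its flow relaxation and its utility-surplus
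accounting. At unit capacity, our slot price is Cohen's midpoint price. The
bound on buyer utility through supporting clauses is due to Feldman, Gravin,
and Lucier~\cite{FGL15}.

\paragraph*{Multi-unit posted prices.}
Chawla, Dang, Huang, and Wang~\cite{CDHW25} sell \(k\) copies of each item
without replenishment. They price each copy so that a welfare bound is the
same for every number of copies sold, and obtain \(1-(k/(k+1))^k\) for XOS
buyers. We apply this equalization idea to stock that moves in both
directions. In their model, Huang~\cite{Huang26} shows that nondecreasing
per-copy prices cannot guarantee more than \(2\sqrt2-2\), and that static
prices cannot guarantee more than \(1/2\). Our hard market shares two
ingredients with Huang's: rare high values, and buyers whose outside options
are random sets of items. There, congestion is created by the arrival order.
Here the order cannot be chosen, so congestion must arise from the inventory
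process and sustain itself. Dual prices for a reduced supply, which we use in
Section~\ref{sec:large}, are a known tool in finite-horizon
markets~\cite{CDHKMS17,CDHW25}.

\paragraph*{Trading and queueing models.}
Prices that respond to stock or queue length are common in stochastic
control~\cite{KQ19,VBMW19,BMZ23}. Azar et al.~\cite{ABLV25} use exponential
inventory-dependent prices for adversarial bundle trading, and our geometric
prices follow that pattern. Aggarwal et al.~\cite{AGWZ26} give
capacity-dependent profit guarantees for trading one good over a finite
horizon. The self-sustaining stockouts in our hard markets resemble the
bistability that alternative routing causes in loss networks~\cite{GHK90}.

\subsection{Organization}

Section~\ref{sec:slot} sets up the model and analyzes slot prices.
Sections~\ref{sec:large} and~\ref{sec:hard} prove the positive and negative
results for static prices. Section~\ref{sec:comparison} compares the
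guarantees. The second hard market is in Appendix~\ref{app:linear}.

\section{Slot prices for XOS markets}
\label{sec:slot}

\subsection{Model, policy, and flow benchmark}
\label{sec:model}

Item \(j\in M=\{1,\ldots,m\}\) has a finite capacity \(C_j\ge1\), and
\(C:=\min_jC_j\). Sellers of type \((j,r)\) arrive at rate \(\lambda_{jr}>0\)
and offer one unit of \(j\) at cost \(a_{jr}\ge0\). Buyers of type \(k\) arrive
at rate \(\gamma_k>0\) and have a valuation \(v_k:2^M\to\R_+\) with
\(v_k(\varnothing)=0\). There are finitely many types, and their arrivals are
independent Poisson processes. A valuation is \emph{XOS} if it is a maximum of
nonnegative additive functions, called clauses. A clause \emph{supports} a
bundle if it attains the maximum there.

The inventory vector \(N(t)\) starts at zero. Slot prices are numbers
\(p_j(1),\ldots,p_j(C_j)\ge0\). If \(N_j<C_j\), a seller of \(j\) is offered
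\(p_j(N_j+1)\). She accepts if her cost is lower and declines if it is higher.
A buyer takes a bundle \(S\) of in-stock items that maximizes
\(v_k(S)-\sum_{j\in S}p_j(N_j)\), receiving one unit of each. Ties on both
sides are resolved by a nonanticipatory rule, which may be randomized and may
depend on the whole past. Prices are static if \(p_j(i)=p_j\) for all \(i\).

Let \(\gain_p(0,T)\) be total buyer value minus total seller cost up to time
\(T\), and let
\[
G(p):=\liminf_{T\to\infty}\frac1T\E[\gain_p(0,T)].
\]
The flow relaxation has allocation rates \(y_{kS}\ge0\) and purchase rates
\(z_{jr}\ge0\):
\begin{equation}
\begin{aligned}
\LP_m:=\max\quad&\sum_{k,S}y_{kS}v_k(S)-\sum_{j,r}z_{jr}a_{jr}\\
\text{subject to}\quad&\sum_Sy_{kS}\le\gamma_k,\qquad
z_{jr}\le\lambda_{jr},\qquad
\sum_k\sum_{S\ni j}y_{kS}=\sum_rz_{jr}.
\end{aligned}
\label{eq:lp}
\end{equation}
For a feasible flow, write \(x_j:=\sum_rz_{jr}\) and
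\(A_j:=\sum_rz_{jr}a_{jr}\).

\paragraph*{Known facts.}
We use four results from~\cite{Cohen26}.
\begin{itemize}
\item[(F1)] No policy that starts empty has gain rate above \(\LP_m\), even
with clairvoyance and unlimited storage (Appendix~A.2 there, whose proof
applies to all valuations). For XOS buyers, \(\LP_m\) equals this benchmark
(Corollary~3.7).
\item[(F2)] No online policy with capacity \(C\) guarantees more than
\(C/(C+1)\) of the benchmark, even for one item (Theorem~2.3).
\item[(F3)] Suppose that buyers are XOS and the data are rational. Suppose
also that exact polynomial-time oracles return a utility-maximizing bundle at
given prices, and a supporting clause of polynomial bit length for a given
bundle. Then an optimal flow of polynomial support and an optimal dual
solution are computable in polynomial time (Theorem~3.8 and Appendix~C).
\item[(F4)] Let \(H(t)\) be bounded and predictable, that is, determined by
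the history before \(t\). Its expected sum over the arrivals in \([0,T]\) of a
rate-\(\lambda\) stream is \(\lambda\,\E\int_0^TH(t)\,dt\) (Lemma~A.1).
\end{itemize}

\subsection{The utility-surplus decomposition}

In state \(N\), buyer utility and seller surplus accrue at the rates
\begin{align*}
U_B(N)&:=\sum_k\gamma_k\max_{S\subseteq\{j:N_j>0\}}
\Bigl(v_k(S)-\sum_{j\in S}p_j(N_j)\Bigr),\\
U_S(N)&:=\sum_{j:N_j<C_j}\sum_r\lambda_{jr}\bigl(p_j(N_j+1)-a_{jr}\bigr)^+.
\end{align*}
Both are nonnegative, and neither depends on tie-breaking. Since
\(z_{jr}\le\lambda_{jr}\), every feasible flow gives
\begin{equation}
U_S(N)\ge\sum_{j:N_j<C_j}\bigl(x_jp_j(N_j+1)-A_j\bigr).
\label{eq:seller}
\end{equation}
Let \(\Pi(p):=\sum_j\sum_{i=1}^{C_j}p_j(i)\) be the price of a full inventory.

\begin{lemma}[Decomposition for slot prices]
\label{lem:decomposition}
For every \(T>0\),
\[
\E[\gain_p(0,T)]\ge\E\int_0^T\bigl(U_B(N(t))+U_S(N(t))\bigr)\,dt-\Pi(p).
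\]
\end{lemma}

\begin{proof}
Filling a slot costs the same amount that emptying it returns. Payments minus
receipts up to time \(T\) therefore equal
\(\sum_j\sum_{i=1}^{N_j(T)}p_j(i)\le\Pi(p)\). The gain is total utility plus
total surplus minus this amount. Apply (F4) to each arrival stream.
\end{proof}

\subsection{Equally spaced prices}

Let the buyers be XOS. Fix an optimal flow and a supporting clause \(w^{kS}\)
for each positive \(y_{kS}\). Put
\[
W_j:=\sum_k\sum_{S\ni j}y_{kS}w^{kS}_j,
\qquad\text{so that}\qquad
\LP_m=\sum_j(W_j-A_j).
\]
Deleting item \(j\) from the flow saves \(A_j\) and loses at most \(W_j\).
Optimality thus gives \(W_j\ge A_j\). For \(x_j>0\), set
\begin{equation}
p_j(i):=\frac{W_j}{x_j}-\frac{i}{C_j+1}\cdot\frac{W_j-A_j}{x_j},
\qquad i=1,\ldots,C_j.
\label{eq:ladder}
\end{equation}
For \(x_j=0\), set every price of \(j\) to zero.

\begin{theorem}[Tight slot-price guarantee]
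\label{thm:slot}
For XOS buyers, every nonanticipatory tie-breaking rule, and every \(T>0\),
the prices~\eqref{eq:ladder} satisfy
\[
\E[\gain_p(0,T)]\ge T\sum_j\frac{C_j}{C_j+1}(W_j-A_j)-\Pi(p).
\]
Hence \(G(p)\ge\frac{C}{C+1}\LP_m\), and no online policy guarantees a larger
factor. Under the assumptions of (F3), the prices are computable in polynomial
time.
\end{theorem}

\begin{proof}
Fix a state \(N\). A buyer of type \(k\) may take the in-stock part of any
bundle \(S\) with \(y_{kS}>0\), and the clause \(w^{kS}\) bounds her value for
it from below. Weight these options by \(y_{kS}\), and use
\(\sum_Sy_{kS}\le\gamma_k\) and the nonnegativity of her utility. This gives
\[
U_B(N)\ge\sum_{j:N_j>0}\bigl(W_j-x_jp_j(N_j)\bigr)
=\sum_j\frac{N_j}{C_j+1}(W_j-A_j).
\]
Substituting~\eqref{eq:ladder} into~\eqref{eq:seller} gives
\[
U_S(N)\ge\sum_j\frac{C_j-N_j}{C_j+1}(W_j-A_j).
\]
Empty items contribute zero to the first sum, and full items contribute zero
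to the second. The total of the two bounds does not depend on \(N\), so
Lemma~\ref{lem:decomposition} proves the guarantee. Tightness is (F2). The
prices of item \(j\) are specified by \(x_j\), \(W_j\), and \(A_j\), which
(F3) lets us compute.
\end{proof}

\subsection{Geometric prices for arbitrary valuations}

Without supporting clauses, one missing item can destroy the value of a whole
bundle. Steeper prices compensate for this.

\begin{proposition}[Arbitrary valuations]
\label{prop:general}
Suppose that an optimal flow uses only bundles of size at most \(d\), where
\(1\le d\le m\). Then some slot prices satisfy
\[
G(p)\ge\Bigl(1-\frac{2\ln(d+1)}{C+1}\Bigr)\LP_m
\]
under every nonanticipatory tie-breaking rule.
\end{proposition}

\begin{proof}
For \(y_{kS}>0\), let \(g_{kS}:=v_k(S)-\sum_{j\in S}A_j/x_j\). This is
nonnegative, since otherwise we could improve the flow by deleting \(y_{kS}\)
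and scaling down the purchases of each item in \(S\). Put
\(H_j:=\sum_k\sum_{S\ni j}y_{kS}g_{kS}\). Then
\(\sum_{k,S}y_{kS}g_{kS}=\LP_m\) and \(\sum_jH_j\le d\,\LP_m\). Define
\[
\beta:=(d+1)^{-1/(C+1)},\qquad
\varphi(i):=\frac{\bigl((d+1)\beta^i-1\bigr)^+}{d},\qquad
p_j(i):=\frac{A_j+H_j\varphi(i)}{x_j},
\]
with zero prices when \(x_j=0\). We have \(\varphi(0)=1\), \(\varphi(i)=0\)
for \(i>C\), and \(\beta\varphi(i)-\varphi(i+1)\le(1-\beta)/d\) for all
\(i\ge0\).

If \(y_{kS}>0\), the utility of a type-\(k\) buyer in state \(N\) is at least
\[
g_{kS}-\sum_{j\in S:N_j>0}\frac{H_j\varphi(N_j)}{x_j}
-\sum_{j\in S:N_j=0}g_{kS}.
\]
Indeed, this is her utility for \(S\) when \(S\) is in stock, and it is
nonpositive otherwise. Weighting by \(y_{kS}\) gives
\(U_B(N)\ge\LP_m-\sum_jH_j\varphi(N_j)\). By~\eqref{eq:seller},
\(U_S(N)\ge\sum_jH_j\varphi(N_j+1)\). Therefore
\[
U_B(N)+U_S(N)\ge\beta U_B(N)+U_S(N)
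\ge\beta\LP_m-\frac{1-\beta}{d}\sum_jH_j\ge(2\beta-1)\LP_m.
\]
Now use \(\beta\ge1-\ln(d+1)/(C+1)\) and Lemma~\ref{lem:decomposition}.
\end{proof}

\section{Static prices with large capacity}
\label{sec:large}

Valuations are arbitrary in this section. Let
\(\lambda_{\min}:=\min_{j,r}\lambda_{jr}\) and
\(\Delta:=\sum_{j,r}\lambda_{jr}/\lambda_{\min}\).

\subsection{Dual prices and tie-breaking}

Fix \(\varepsilon\in(0,1)\) and put \(\rho:=1-\varepsilon\). Let \(\LP'\) be
the value of~\eqref{eq:lp} with seller rates \(\rho\lambda_{jr}\), and let
\((y,z)\) attain it. Scaling an optimal flow of the original program shows
that \(\LP'\ge\rho\LP_m\). For a static price vector \(p\), write
\[
\mu_k:=\max_{S\subseteq M}\Bigl(v_k(S)-\sum_{j\in S}p_j\Bigr),
\qquad
\sigma_j:=\sum_r\lambda_{jr}(p_j-a_{jr})^+.
\]
By linear programming duality,
\begin{equation}
\LP'=\min_{p\in\R^m}\Bigl(\sum_k\gamma_k\mu_k+\rho\sum_j\sigma_j\Bigr).
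\label{eq:dual}
\end{equation}
Raising a negative price to zero does not increase this expression. We post a
nonnegative minimizer \(p\).

Assign unused buyer rate to the empty bundle, so that
\(\sum_Sy_{kS}=\gamma_k\). By complementary slackness, each \(S\) with
\(y_{kS}>0\) gives type \(k\) utility \(\mu_k\). Moreover,
\(z_{jr}=\rho\lambda_{jr}\) if \(a_{jr}<p_j\), and \(z_{jr}=0\) if
\(a_{jr}>p_j\). Call item \(j\) \emph{active} if \(x_j>0\).

\paragraph*{Buyers.}
A buyer of type \(k\) draws a reference bundle \(S\) with probability
\(y_{kS}/\gamma_k\). If \(S\) is in stock, it maximizes her utility and she
takes it. Otherwise she takes a utility-maximizing bundle of in-stock items,
selected by any fixed rule.

\paragraph*{Sellers.}
For an active item \(j\), accept indifferent sellers with a fixed probability
that makes the total rate of willing sellers
\[
u_j:=\max\{x_j/\rho,\ \lambda_{\min}\}.
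\]
Such a probability exists. Sellers with cost below \(p_j\) have total rate at
most \(x_j/\rho\). Those with cost at most \(p_j\) have total rate at least
\(x_j/\rho>0\), and hence also at least \(\lambda_{\min}\). If \(\sigma_j>0\),
some seller type has cost below \(p_j\), so \(j\) is active and
\(u_j=x_j/\rho\). For inactive items, reject indifferent sellers. These items
are never stocked.

\subsection{Recovery from stockouts}

Let \(q(T)\) be the expected fraction of \([0,T]\) during which all active
items are in stock.

\begin{lemma}[Joint availability]
\label{lem:joint}
The policy above satisfies
\(\liminf_{T\to\infty}q(T)\ge1-\Delta\varepsilon^{1-m}\rho^{C}\).
\end{lemma}

\begin{proof}
All sums and products over \(j\) range over active items. Define
\[
\psi(i):=1-\rho^{i+1}\quad(i\ge-1),\qquad
\Psi(N):=\prod_j\psi(N_j),\qquad
D_j(N):=\Psi(N)\frac{\varepsilon\rho^{N_j}}{\psi(N_j)}.
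\]
Every inventory state has \(\varepsilon^m\le\Psi\le1\) and \(0\le D_j\le\Psi\).
Adding a unit of \(j\) raises \(\Psi\) by \(\rho D_j\). Subtracting one from
each coordinate in a set \(S\) turns \(\Psi\) into
\[
\Psi\prod_{j\in S}\Bigl(1-\frac{D_j}{\Psi}\Bigr)\ge\Psi-\sum_{j\in S}D_j.
\]
If a buyer's reference bundle \(S\) is in stock, the left side is the new
potential. If it is not, the left side is zero because \(\psi(-1)=0\). The new
potential then exceeds it by at least \(\varepsilon^m\), whatever she buys.

Let \(b(N)\) be the arrival rate of reference bundles that are not in stock.
The expected rate of change of \(\Psi\) in state \(N\) is at least
\[
\sum_j(\rho u_j-x_j)D_j+\varepsilon^mb(N)-\sum_{j:N_j=C_j}\rho u_jD_j.
\]
Every term of the first sum is nonnegative. If \(N_j=0\), then
\(D_j=\Psi\ge\varepsilon^m\) and \(b(N)\ge x_j\). The first two expressions
then total at least \(\varepsilon^m\rho u_j\). If \(N_j=C_j\), then
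\(D_j\le\varepsilon\rho^C\). Since \(u_j\ge\lambda_{\min}\) and
\(\sum_ju_j\le\Delta\lambda_{\min}\), the rate of change is at least
\[
\rho\lambda_{\min}\bigl(\varepsilon^m\one\{\text{some active item is empty}\}
-\Delta\varepsilon\rho^C\bigr).
\]
By (F4), its expected integral over \([0,T]\) is at most
\(\E[\Psi(N(T))]-\Psi(0)\le1\). Divide by \(T\) and let \(T\) grow.
\end{proof}

\begin{theorem}[Large-capacity guarantee]
\label{thm:large}
If \(C\ge(m\ln(1/\varepsilon)+\ln\Delta)/\varepsilon\), the static prices and
tie-breaking rule above satisfy \(G(p)\ge(1-\varepsilon)^2\LP_m\). For
rational \(\varepsilon\) and under the assumptions of (F3), both are
computable in polynomial time.
\end{theorem}

\begin{proof}
When all active items are in stock, \(U_B(N)=\sum_k\gamma_k\mu_k\) and item
\(j\) sells at rate \(x_j\). Thus at least \(x_jq(T)T\) units of \(j\) are sold
by time \(T\) in expectation, and at least as many are bought. Expected
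purchases equal \(u_j\) times the expected time during which \(j\) is not
full. If \(\sigma_j>0\), that time is therefore at least \(\rho q(T)T\).
Lemma~\ref{lem:decomposition} and~\eqref{eq:dual} give
\[
\E[\gain_p(0,T)]
\ge q(T)T\Bigl(\sum_k\gamma_k\mu_k+\rho\sum_j\sigma_j\Bigr)-\Pi(p)
\ge q(T)T\rho\LP_m-\Pi(p).
\]
The capacity condition implies
\(\rho^C\le e^{-\varepsilon C}\le\varepsilon^m/\Delta\). Hence
\(\liminf q(T)\ge1-\varepsilon\) by Lemma~\ref{lem:joint}. For computation,
apply (F3) with the reduced seller rates.
\end{proof}

\begin{remark}[Tie-breaking must be prescribed]
\label{rem:ties}
Take one item with free sellers of rate one. Let buyers of value \(1/\theta\)
arrive at rate \(\theta<1\), and buyers of value one at rate \(1/\theta\). The
benchmark is \(2-\theta\). Suppose that indifferent buyers always buy. A price
above one earns at most one. Any other price leaves the item in stock for at
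most a \(\theta\) fraction of the time, and earns at most \(1+\theta\). This
holds at every capacity.
\end{remark}

\section{Static prices with many items}
\label{sec:hard}

A suitable tie-breaking rule repairs the example in Remark~\ref{rem:ties}. We
now construct markets in which no rule helps.

\begin{theorem}[One half is tight at every capacity]
\label{thm:hard}
For every sufficiently large multiple \(n\) of four, there is an XOS market
with \(m=n^{46}\) items, each supplied by free sellers at rate one, with the
following property. If all capacities are at most \(n\), then every static
price vector and every nonanticipatory tie-breaking rule satisfy
\[
G(p)\le\Bigl(\frac12+O\Bigl(\frac1n\Bigr)\Bigr)\LP_m.
\]
The bound also holds if the intermediary chooses which sellers to accept by an
arbitrary nonanticipatory rule.
\end{theorem}

Together with the \(1/2\) guarantee of~\cite[Theorem~3.5]{Cohen26}, this shows
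that the worst-case ratio of static prices for XOS buyers is exactly \(1/2\)
for every \(C\). All implicit constants below are absolute. We have not
optimized the exponents.

\subsection{The market}

Set
\[
\alpha:=n^{-4},\qquad L:=n^5,\qquad\tau:=n^{-10},\qquad s:=n^{22}.
\]
For each \emph{level} \(\ell=1,\ldots,L\), let
\(\theta_\ell:=\alpha(2-\ell/L)\) and \(k_\ell:=\theta_\ell s\), an integer.
Then
\begin{equation}
\alpha\le\theta_\ell\le2\alpha-\tau,
\qquad
\theta_{\ell-1}-\theta_\ell\ge6\tau\quad(\ell\ge2).
\label{eq:thresholds}
\end{equation}
Let \(\delta_0:=0\) and \(\delta_\ell:=(5m)^{\ell-L-3}\) for
\(1\le\ell\le L+1\). There are four kinds of buyers.
\begin{itemize}
\item \emph{Premium buyers} of item \(j\) arrive at rate \(n^{-7}\). They value
\(j\) at \(n^7\) and value nothing else.
\item \emph{Bulk buyers} arrive at rate \(m^2\). They are additive, with value
one for every item.
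\item \emph{Reset buyers} arrive at rate \(n^{-7}\). They are additive, with
value two for every item.
\item \emph{Level-\(\ell\) buyers} arrive at rate \(n^{12}\) for each \(\ell\).
Each has a uniformly random set \(R\) of \(s\) items and the valuation
\begin{equation}
v(S)=\max\Bigl\{(1+\delta_{\ell+1})|S\cap R|,\ \
(1+\delta_\ell)|S|+\bigl(k_\ell+\tfrac12\bigr)\delta_{\ell+1}
\one\{S\ne\varnothing\}\Bigr\}.
\label{eq:level}
\end{equation}
\end{itemize}
The second term in~\eqref{eq:level} is a maximum of \(m\) clauses, each of
which places the bonus on one item. Thus all valuations are XOS. Bulk and level
buyers value every bundle \(S\) at no more than \((1+1/m)|S|\). Serving all
premium buyers and giving the remaining supply to bulk buyers shows that
\begin{equation}
\LP_m\ge(2-n^{-7})m.
\label{eq:hard-lp}
\end{equation}

A level buyer takes a large bundle when few of the items in \(R\) are both
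affordable and in stock. We will show that these purchases keep the items
priced at most one out of stock. The other items sell in quantity only through
such purchases, and after one occurs they remain out of stock for a long time.

\subsection{Buyer choices}

Fix the prices and the rules for ties and sellers. Define \emph{blocks}
\[
B_0:=\{j:p_j\le1\},\qquad
B_\ell:=\{j:1+\delta_{\ell-1}<p_j\le1+\delta_\ell\}\quad(1\le\ell\le L+1).
\]
Let \(P_\ell:=B_0\cup\dots\cup B_\ell\), with \(P_\ell:=\varnothing\) for
\(\ell<0\). Write \(I=I_t\) for the set of in-stock items and
\(f_\ell:=|I\cap P_\ell|/m\). At an arrival, these refer to the state that the
agent finds.

A level-\(\ell\) buyer is \emph{representative} if \(|R\cap I\cap P_i|/s\) is
within \(\tau\) of \(f_i\) for both \(i=\ell\) and \(i=\ell+1\). Her set \(R\)
is independent of the past. By Hoeffding's inequality for sampling without
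replacement, she fails to be representative with probability at most
\(4e^{-2\tau^2s}=4e^{-2n^2}\). A \emph{sweep of level \(\ell\)} is a purchase
of more than \(s\) items by a representative level-\(\ell\) buyer, made while
no item priced below one is in stock.

\begin{lemma}[Level buyers]
\label{lem:choices}
\leavevmode
\begin{enumerate}
\item[(a)] If \(f_{\ell+1}\le\theta_\ell-\tau\), a representative
level-\(\ell\) buyer buys every item of \(I\cap P_{\ell-1}\).
\item[(b)] A sweep of level \(\ell\) contains only items of \(P_\ell\), and
occurs only when \(f_\ell\le\theta_\ell+\tau\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume that \(I\cap P_{\ell-1}\ne\varnothing\), and let
\(U:=\sum_{j\in I}(1+\delta_\ell-p_j)^+>0\). We have
\(|R\cap I\cap P_{\ell+1}|\le k_\ell\). The first term of~\eqref{eq:level}
therefore offers utility at most \(U+k_\ell\delta_{\ell+1}\). The best utility
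under the second term is \(U+(k_\ell+\frac12)\delta_{\ell+1}\). Only bundles
containing every in-stock item priced below \(1+\delta_\ell\) attain it.

For (b), all in-stock items have price at least one. The bundle contains an
item outside \(R\). If its value were given by the first term, dropping that
item would raise her utility. Its value is thus given by the second term.
Dropping an item priced above \(1+\delta_\ell\) would then raise her utility,
so the bundle lies in \(P_\ell\). Her utility is at most
\(m\delta_\ell+(k_\ell+\frac12)\delta_{\ell+1}\). If \(R\cap I\cap P_\ell\)
contained \(k_\ell+1\) items, they would give her at least
\((k_\ell+1)\delta_{\ell+1}-m\delta_\ell\). This is larger, because
\(\delta_{\ell+1}=5m\delta_\ell\). Hence \(|R\cap I\cap P_\ell|\le k_\ell\),
and so \(f_\ell\le\theta_\ell+\tau\).
\end{proof}

Call a sold unit \emph{stray} if its item is outside \(B_0\) and it is not sold
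in a sweep. For \(1\le\ell\le L\), block \(B_\ell\) \emph{recovers} when
\(|I\cap B_\ell|\) reaches \(3\alpha m\) for the first time since it was last at
most \(2\alpha m\).

\begin{lemma}[Stray sales and recoveries]
\label{lem:stray}
In \([0,T]\), the expected number of stray units is \(O(mn^{-7}T)\), and the
expected total number of recoveries is at most \(L+O(n^{-3}T)\).
\end{lemma}

\begin{proof}
Bulk buyers purchase nothing outside \(B_0\). Premium buyers and reset buyers
each account for at most \(mn^{-7}T\) stray units in expectation. Level buyers
who take at most \(s\) items account for at most \(Ln^{12}sT=mn^{-7}T\).
Nonrepresentative buyers account for at most \(4e^{-2n^2}n^{17}mT\).

An item priced below one sells to every bulk buyer who finds it, and its
expected supply is \(T\). Its expected time in stock is thus at most
\(T/m^2\). The expected time with some such item in stock is at most \(T/m\).
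Level buyers arriving in that time take at most \(n^{17}T\) units in
expectation. This covers all stray units.

Between two recoveries of \(B_\ell\), the number \(|I\cap B_\ell|\) falls from
\(3\alpha m\) to at most \(2\alpha m\). By Lemma~\ref{lem:choices}(b), a sweep
containing an item of \(B_\ell\) has some level \(i\ge\ell\) and requires
\(f_i\le2\alpha\). No such sweep occurs before the fall is complete. The fall
therefore uses at least \(\alpha m\) stray units from \(B_\ell\). Summing over
blocks proves the second claim.
\end{proof}

\subsection{Persistent stockouts}

Divide time into \emph{ticks} of length \(\tau\), and group the ticks into
\emph{windows} of length \(n^2\). Call a level \(i\) \emph{thin} if
\(|B_i|+|B_{i+1}|\le mn^{-3}\). A tick is \emph{regular} if during it:
\begin{enumerate}
\item[(i)] at most \(2\tau m\) sellers arrive;
\item[(ii)] for every thin level \(i\), at most \(2\tau mn^{-3}\) of them offer
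items of \(B_i\cup B_{i+1}\);
\item[(iii)] at least \(n\) buyers of each level arrive, and all level buyers
are representative.
\end{enumerate}
Each level has \(n^2\) expected arrivals per tick, and
\(\tau mn^{-3}=n^{33}\). Poisson tail bounds and a union bound show that a tick
is irregular with probability \(e^{-\Omega(n^2)}\), given any past.

In a regular tick, each \(f_i\) rises by at most \(2\tau\). We use two further
properties of regular ticks, valid for every level \(i\).

\emph{Clearing.} If \(f_{i+1}\le\theta_i-\tau\) throughout the tick, then
\(f_{i-1}\le2\tau\) at its end. Indeed, by Lemma~\ref{lem:choices}(a), at least
\(n\) buyers take every in-stock item of \(P_{i-1}\). Capacities are at most
\(n\), so only items whose sellers arrived during the tick can remain.

\emph{Holding.} Suppose that \(f_{i-1}\le2\tau\) at the start of the tick, and
that at most \((\alpha/2+2\tau)m\) items of \(B_i\cup B_{i+1}\) are in stock at
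each time in it. Then \(f_{i+1}\le\alpha/2+6\tau\le\theta_i-\tau\) throughout.
By clearing, \(f_{i-1}\le2\tau\) again at the end.

\begin{lemma}[Cheap items stay empty]
\label{lem:cheap}
At every tick boundary, \(\Pr[f_0>2\tau]\le e^{-\Omega(n^2)}\).
\end{lemma}

\begin{proof}
By averaging, some level \(i\) has \(|B_i|+|B_{i+1}|\le2m/L\le\alpha m/2\). By
holding, every regular tick preserves the condition \(f_{i-1}\le2\tau\).

From any state, this condition holds after a tick with at least \(n\) reset
buyers and at most \(2\tau m\) sellers. Such a tick has probability at least
\(\zeta=e^{-O(n\log n)}\), because the number of reset buyers is Poisson with
mean \(n^{-17}\). Let \(\pi_h\) be the probability that the condition fails at
the \(h\)th boundary. Then \(\pi_0=0\) and
\[
\pi_{h+1}\le(1-\zeta)\pi_h+e^{-\Omega(n^2)}.
\]
Hence \(\pi_h\le e^{-\Omega(n^2)}/\zeta=e^{-\Omega(n^2)}\). Finally,
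\(f_0\le f_{i-1}\).
\end{proof}

\begin{lemma}[Slow refilling]
\label{lem:slow}
Suppose that a sweep of level \(\ell\) occurs in a window whose ticks are all
regular. Then \(f_{\ell-11n^3}\le2\alpha\) from that sweep to the end of the
window.
\end{lemma}

\begin{proof}
We may assume that \(\ell\ge11n^3\). The argument stops when the window ends.
By Lemma~\ref{lem:choices}(b) and~\eqref{eq:thresholds},
\[
f_\ell\le\theta_\ell+5\tau\le\theta_{\ell-1}-\tau\le2\alpha
\]
for the rest of the current tick and all of the next. Clearing at level
\(\ell-1\) gives \(f_{\ell-2}\le2\tau\) at the end of that next tick.

Consider the \(5n^3\) levels \(\ell-3,\ell-5,\ldots,\ell-1-10n^3\). Their sets
\(B_i\cup B_{i+1}\) are disjoint, so at least \(4n^3\) of them are thin. We use
the thin ones in decreasing order, each for a phase of \(n^9/4\) ticks.

Suppose that \(f_{i+1}\le2\tau\) when the phase of level \(i\) begins. This is
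true for the first phase. By (ii), the number of in-stock items in
\(B_i\cup B_{i+1}\) during the phase is at most
\[
2\tau m+\frac{n^9}{4}\cdot2\tau mn^{-3}=(2\tau+\alpha/2)m.
\]
Holding gives \(f_{i-1}\le2\tau\) at every tick boundary of the phase, and so
\(f_{i-1}\le4\tau\) throughout it. The next thin level \(i'\) has
\(i'+1\le i-1\), so its phase also begins as required.

Each phase lasts \(1/(4n)\) time units. The \(4n^3\) phases therefore cover the
rest of the window. In each of them, \(i-1\ge\ell-11n^3\).
\end{proof}

\subsection{The welfare bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let \(T\) be a multiple of \(n^2\). Let \(\ell(t)\) be the highest level of a
sweep in the current window strictly before \(t\), or zero if there is none.
The set \(F_t:=P_{\ell(t)}\) is predictable and grows within each window.

Fix a window and an item \(j\). A unit of \(j\) that is not stray is sold at or
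after the moment when \(j\) joins \(F_t\). The number of such units is at most
\(n\) plus the number of sellers of \(j\) who arrive while \(j\in F_t\). By
(F4), the expected number of sold units in \([0,T]\) that are not stray is at
most
\[
\frac{mT}{n}+\E\int_0^T|F_t|\,dt.
\]
Premium buyers receive expected value at most \(\E\int_0^T|I_t|\,dt\), and reset
buyers at most \(2mn^{-7}T\). Other buyers receive at most \(1+1/m\) per unit,
and at most \(mT\) units are sold in expectation. With Lemma~\ref{lem:stray}
and the inequality \(|I_t|+|F_t|\le m+|I_t\cap F_t|\), this yields
\begin{equation}
\E[\gain_p(0,T)]\le mT+\E\int_0^T|I_t\cap F_t|\,dt+O\Bigl(\frac{mT}{n}\Bigr).
\label{eq:overlap}
\end{equation}

Call a window \emph{typical} if its ticks are regular, \(f_0\le2\tau\) at all
of their boundaries, and no block recovers in it. A window has \(n^{12}\)
ticks. By Lemmas~\ref{lem:stray} and~\ref{lem:cheap}, the expected fraction of
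atypical windows is \(O(1/n)\) for all large \(T\).

In a typical window, \(|I_t\cap B_0|\le4\tau m\) at all times. Suppose that
\(\ell:=\ell(t)\ge1\). Each of \(B_1,\ldots,B_\ell\) had at most \(2\alpha m\)
items in stock when the sweep of level \(\ell\) occurred. None has recovered,
so each has fewer than \(3\alpha m\) at time \(t\). Use this bound for the
blocks with index above \(\ell-11n^3\), and Lemma~\ref{lem:slow} for the
others:
\[
|I_t\cap F_t|\le4\tau m+11n^3\cdot3\alpha m+2\alpha m=O(m/n).
\]
In an atypical window, \(|I_t\cap F_t|\le m\). Hence~\eqref{eq:overlap} gives
\(G(p)\le(1+O(1/n))m\), and~\eqref{eq:hard-lp} proves the claim. No step of
the argument assumed that any particular seller is accepted.
\end{proof}

A smaller loss persists up to capacities that are linear in \(m\).

\begin{proposition}[Linear capacity is necessary]
\label{prop:linear}
There is a constant \(c>0\) such that, for every sufficiently large even
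\(m\), some XOS market with \(m\) items and \(\Delta=m\) has the following
property. If all capacities are at most \(cm\), then every static price vector
and every nonanticipatory tie-breaking rule satisfy \(G(p)\le(1-c)\LP_m\).
\end{proposition}

The proof is in Appendix~\ref{app:linear}.

\section{Pricing rules: comparison and open directions}
\label{sec:comparison}

The table lists the guaranteed fractions of \(\LP_m\).
\begin{center}
\small
\begin{tabular}{lllll}
Prices & Buyers & Capacity & Ties & Guarantee\\
\hline
Static~\cite{Cohen26} & XOS & any & any & \(1/2\)\\
Slot & XOS & any & any & \(C/(C+1)\)\\
Slot & arbitrary & any & any & \(1-2\ln(m+1)/(C+1)\)\\
Static & arbitrary & \(\varepsilon C\ge m\ln(1/\varepsilon)+\ln\Delta\)
& prescribed & \((1-\varepsilon)^2\)
\end{tabular}
\end{center}
The first two rows are tight for every \(C\). In the market of
Theorem~\ref{thm:hard} with capacity \(n\), slot prices earn \(2-O(1/n)\) times
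as much as any static prices. The last sentence of that theorem shows that a
separate static price for sellers does not close this gap. In contrast, when
\(C\ge2\), using only two slots per item, and hence two prices, already
guarantees \(2/3\) for XOS buyers.

\paragraph*{Open directions.}
First, Theorem~\ref{thm:large} depends on seller rates through \(\ln\Delta\).
We do not know whether this term is needed. Second, our hard markets force the
ratio \(1/2\) only when \(m\) is a large power of \(C\), and a constant loss
when \(m\) is linear in \(C\). The ratio between these regimes is unknown.
Third, both markets rely on buyers who enlarge their bundles when an item is
missing. They leave open the best static guarantee for submodular buyers.

\section*{Declaration of AI Assistance}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof that linear capacity is necessary}
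\label{app:linear}

We use the following tail bound~\cite{GLSS15}, which also follows from
Finner's inequality~\cite{Finner92}. Let \(Y_1,\ldots,Y_m\) be indicators
determined by independent random variables, each of which affects at most
\(s\) of the indicators. Then, for \(\xi>0\),
\begin{equation}
\Pr\Bigl[\sum_jY_j\ge\E\sum_jY_j+\xi m\Bigr]\le e^{-2\xi^2m/s}.
\label{eq:read}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Set \(\theta:=1/100\), \(s:=2000\), \(h:=10^{-5}\), and \(\delta:=h/(s+2)\).
Each item has free sellers of rate one, and premium buyers of rate \(\theta\)
who value only that item, at \(1/\theta\). Bulk buyers arrive at rate \(m^2\)
and have additive value one per item. Reset buyers arrive at rate \(\theta\)
and have additive value \(1+\delta\) per item. Finally, \emph{switchers} arrive
at rate \(\theta m\). A switcher has a uniform item \(i\), an independent
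uniform set \(R\) of \(s\) items, and the XOS valuation
\[
v(S)=\max\bigl\{(1+h)\one\{i\in S\},\ (1+\delta)|S\cap R|\bigr\}.
\]
Premium and bulk buyers give \(\LP_m\ge(2-\theta)m\). Taking \(c\le h/2\), it
suffices to rule out \(G(p)>(2-\theta-h)m\). Suppose that this inequality
holds, and let \(P:=\{j:p_j\le1\}\).

\paragraph*{Most prices are at most one.}
Fix a large horizon \(T\), and divide all expected totals by \(mT\). Let \(y\)
count the units sold to premium buyers of the same item, and let \(x\) count
all other sold units. Let \(\bar f\) be the expected time-average fraction of
items in stock. Then
\[
y\le\theta\bar f\le\theta,\qquad x+y\le1,\qquad
y/\theta+x\ge2-\theta-2h.
\]
These inequalities imply
\begin{equation}
\bar f\ge1-3h,\qquad x+y\ge1-2h.
\label{eq:near}
\end{equation}
An item priced above \(1+\delta\) sells only to its premium buyers or as the
item \(i\) of a switcher, hence at rate at most \(2\theta\). Every item sells at
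average rate at most one. By~\eqref{eq:near}, at most \(3hm\) items are priced
above \(1+\delta\).

Suppose that a switcher finds \(i\) in stock at a price of at most
\(1+\delta\), and finds no item priced below one. She then buys \(i\) alone,
because \(h-\delta>s\delta\). As in Lemma~\ref{lem:stray}, an item priced below
one is in stock for an expected fraction of at most \(1/m\) of the time. The
remaining switchers thus form a fraction of at most \(6h+1/m\), and each buys
at most \(s\) items outside \(P\). Sales outside \(P\) to premium buyers, reset
buyers, and switchers total at most \(3\theta+\theta s(6h+1/m)\le4\theta\).
With~\eqref{eq:near}, this gives \(|P|\ge0.9m\).

\paragraph*{Entering a depleted state.}
Let \(\bar C:=\max_jC_j\). A \emph{trial} consists of \(2\bar C\) consecutive
intervals of length \(1/100\). With probability \(e^{-O(\bar C)}\), each
interval contains a reset buyer. Condition on this event, which is independent
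of the sellers.

Suppose that \(j\in P\) is in stock at the end of the trial. If it was never
empty, more than \(\bar C\) of its sellers arrived. Otherwise it was last
restocked from zero in the \(g\)th interval from the end, for some \(g\ge1\).
At least \(g\) of its sellers then arrived in the last \(g\) intervals. These
events have total probability at most
\[
0.02+\sum_{g\ge1}\frac{(g/100)^g}{g!}\le0.02+\sum_{g\ge1}(e/100)^g\le0.05.
\]
By Markov's inequality, with conditional probability at least \(3/4\), at most
\(0.2m\) items of \(P\) end in stock. Thus, from any state, a trial ends with at
least \(0.7m\) empty items in \(P\) with probability at least
\(e^{-O(\bar C)}\). Call such a trial successful.

\paragraph*{Remaining depleted.}
Restart the clock after a successful trial, and let \(E\subseteq P\) be its set
of empty items in \(P\). At each time, predictably select \(m/2\) items, all of
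them empty whenever this is possible. Mark a switcher if her item \(i\) is
selected. The marks are fair coins, independent of each other, the arrival
times, and the sets \(R\). The marked switchers with each set \(R\) and the
sellers of each item therefore form independent Poisson streams.

Let \(Q_j\) start at zero and rise by one at each seller of \(j\). Let it fall
by one, if positive, at each marked switcher with \(j\in R\). This queue has
arrival rate one and service rate \(\theta s/2=10\), so
\(\Pr[Q_j(t)>0]\le0.1\). Each stream affects at most \(s\) queues.
By~\eqref{eq:read}, the probability that at least \(0.15m\) queues are nonempty
at a given time is at most \(e^{-\kappa m}\), where \(\kappa:=1/(200s)\).

The number of nonempty queues can exceed \(0.2m\) only if a seller arrives
while it is at least \(0.15m\). By (F4), this happens within time
\(D:=e^{\kappa m}/(2m)\) with probability at most \(1/2\). Until it happens,
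induction over arrivals gives \(N_j\le Q_j\) for all \(j\in E\). Indeed, these
inequalities leave at least \(m/2\) items empty. Every marked switcher then
finds her item \(i\) missing and buys all in-stock items of \(R\cap P\).

\paragraph*{The contradiction.}
A period of length \(D\) holds \(\lfloor50D/\bar C\rfloor\) trials. If \(c\) is
small enough, \(m\) is large, and \(\bar C\le cm\), one of them succeeds with
probability at least \(1/2\). Hence, given any past, a period of length \(2D\)
has probability at least \(1/4\) of containing \(D\) time units during which at
least half of the items are empty. When \(T\) is a multiple of \(2D\), this
gives \(\bar f\le15/16\), contradicting~\eqref{eq:near}.
\end{proof}

\end{document}
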